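# A smoothing quasi-Newton accelerated method with near-optimal rate $k^{-3/2}$ for nonsmooth convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated smoothing methods minimize a nonsmooth convex function at the rate $1/k$, where $k$ counts gradients of a smoothing function. We show that these gradients alone give the rate $k^{-3/2}$, up to logarithmic factors, for a class of smoothing functions that we call regular. The class covers nested maxima and averages of smooth convex functions, as well as sums of Euclidean norms. In particular, it covers $\ell_1$ and quantile regression, finite minimax problems and exact penalty functions. The algorithm is deterministic, allows a composite term and constraints, and has a dimension-free gradient complexity. A version that needs no problem constants keeps the rate, and its iterates converge to the solution nearest to the initial point. For logistic regression, the same theorem gives the rate $k^{-3}$ up to logarithmic factors. Finally, we prove lower bounds for deterministic methods that match every term of the complexity bound up to logarithmic factors.

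## 1 Introduction

Many models in statistics and engineering lead to the composite problem

$$\min_{x\in\mathcal X}\ f(x):=c(x)+g(x).\tag{1.1}$$

Here $\mathcal X\subseteq\mathbb R^n$ is closed and convex, $c$ is a finite convex function that may be nonsmooth, and $g$ is a proper lower semicontinuous convex function. We regard $g$ and $\mathcal X$ as simple and known, and $c$ as the expensive part. We assume that (1.1) has a solution, with finite value $f^*$.

If $\nabla c$ is Lipschitz continuous, Nesterov's extrapolation [20] and its proximal version [3] converge at the rate $O(1/k^2)$. Suitable coefficients improve this to $o(1/k^2)$ and give convergent iterates [1].

For nonsmooth $c$, Nesterov [21] applied acceleration to a smooth approximation $\tilde c(\cdot,\mu)$ and found an $\epsilon$-solution with $O(1/\epsilon)$ gradients. General frameworks for such approximations appear in [4, 9]. Tran-Dinh [22] and Boţ and Böhm [6] let $\mu$ decrease and obtained $O(1/k)$ for functions with a max structure. Bian and Wu [5] treated the smoothing function as an oracle. Their smoothing accelerated proximal gradient (SAPG) algorithm needs no problem constants, has the rate $o(\ln^\sigma k/k)$ for $\sigma\in(\frac12,1]$, and generates a convergent sequence.

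Faster rates are known when more information is available. Carmon et al. reach the order $\epsilon^{-2/3}$ by solving linear systems with Hessians [7]. For a maximum of losses, they obtain related bounds by sampling the individual losses [8]. Karmarkar, O'Carroll and Sidford [12, 13] solve $\ell_1$–$\ell_1$ and $\ell_2$–$\ell_1$ matrix games with $\tilde O(\epsilon^{-2/3})$ products with the matrix and its transpose; lower bounds are given in [14, 23]. Their method uses bilinearity and chooses the dual vectors in these products freely, which a gradient oracle does not permit. With gradients only, dimension-free improvements over Nesterov's method are known for quadratic functions whose Hessian has bounded trace [16]. The quasi-Newton method of [11] improves on it once $k$ exceeds the dimension.

This leaves a basic question about the oracle of [5]: is $1/k$ the best rate that gradients of the usual smoothing functions can give? We show that it is not. We introduce regular smoothing functions, described by three constants $(M,\tau,\ell)$, and a smoothing quasi-Newton accelerated proximal (SQAP) algorithm. Our results are as follows.

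1. If a solution lies within distance $R$ of the initial point, SQAP finds an $\epsilon$-solution with $O(N\ln^9N)$ evaluations of $\nabla\tilde c$ (Theorem 3.1), where
$$N:=2+\Big(\frac{MR}{\epsilon}\Big)^{2/3}+\Big(\frac{\tau R^2}{\epsilon}\Big)^{1/3}+\Big(\frac{\ell R^2}{\epsilon}\Big)^{1/2}.\tag{1.2}$$
2. Without knowing $M,\tau,\ell$ or $R$, one obtains the rate $O(k^{-3/2}\ln^{18}k)$ and a convergent sequence (Theorem 3.2).
3. None of the three exponents in (1.2) can be improved by a deterministic method. Under the assumptions of [5] alone, the dimension-free worst-case rate cannot be better than $1/k$ (Theorem 4.1).

These results count gradient evaluations. As is usual for proximal quasi-Newton methods, we assume that subproblems involving $g$ and an explicit quadratic function are solved exactly.

The algorithm is an accelerated proximal point method [10, 18] whose long proximal steps cost a polylogarithmic number of gradients on average. It uses two ideas of [12, 13]: a failed step should improve a low-rank model, and coupling an iterate with several earlier ones controls how the model changes. Online Hessian learning appears in [11], and dyadic representations of moving targets appear in [24].

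Two new ingredients remove the need for a bilinear structure. First, an extrapolation with inverse-square memory controls a square root of the Hessian on all time scales. Second, a failed quasi-Newton step is converted, using gradients only, into a linear inequality for that square root.

Section 2 defines regular smoothing functions and gives examples. Section 3 presents and analyzes the algorithm. Section 4 proves the lower bounds.

**Notations.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius (Hilbert–Schmidt) norm, and $\|u\|_Q^2=\langle Qu,u\rangle$. Closed balls are denoted by $B(a,r)$, indicator functions by $\iota$, and directional derivatives by $\partial_h$. Gradients of $\tilde c$ are taken in $x$. Except in the rate of Theorem 3.2 and its proof, the constants in our $O(\cdot)$ bounds are absolute.

## 2 Preliminary results and examples

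The usual definition of a smoothing function bounds the largest eigenvalue of the Hessian by $O(1/\mu)$. Standard constructions satisfy a similar bound on its trace, and their Hessians vary slowly in directions of small curvature. The next definition records these two properties.

**Definition 2.1.** Let $\Omega\subseteq\mathbb R^n$ be open and convex. Let $M,\tau,\ell\ge0$ be not all zero, and put $L_\mu:=M^2/\mu+\tau$. We call $\tilde c$ an *$(M,\tau,\ell)$-regular smoothing function* of $c$ on $\Omega$ if the following holds for every $\mu>0$. The function $\phi=\tilde c(\cdot,\mu)$ is $C^2$, and there is a $C^2$ map $\Psi$ from $\Omega$ to a real Hilbert space whose derivative $\Sigma=D\Psi$ satisfies, for all $x\in\Omega$ and $h\in\mathbb R^n$,

- (i) $|\phi(x)-c(x)|\le\mu$;
- (ii) $0\preceq\nabla^2\phi(x)-\Sigma(x)^\top\Sigma(x)\preceq\ell I$;
- (iii) $\|\Sigma(x)\|_F^2\le L_\mu$;
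- (iv) $\|\partial_h\Sigma(x)\|_F^2\le\mu^{-1}L_\mu\langle\nabla^2\phi(x)h,h\rangle$.

**Remark 2.1.** The map $\Psi$ is used only in the analysis, and the algorithm has no access to it. Item (iv) is a Frobenius-norm form of quasi-self-concordance [2], in the spirit of the strong self-concordance of [15].

Consider a finite directed acyclic graph with a root. Each leaf carries a convex $C^2$ function on $\Omega$ with gradient norm at most $G>0$ and Hessian at most $\ell I$. Every other node carries either a convex combination of its children, with positive weights, or the maximum of at most $m$ children, where $m\ge2$. Suppose that every path contains at most $d$ maximum nodes, where $d\ge1$. Let $c$ be the function at the root.

**Proposition 2.1.** *Put $\kappa=d\ln m$ and $\theta=\mu/\kappa$. Define $\tilde c(\cdot,\mu)$ by replacing each $\max_j s_j$ with $\theta\ln\sum_je^{s_j/\theta}$. Then $\tilde c$ is $(3d\kappa G,\ 9d^2\kappa\ell,\ \ell)$-regular.*

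*Proof.* Each replacement adds at most $\theta\ln m$, and all node operations are monotone and commute with adding a constant. This proves (i).

Let $\phi_i$ be the smoothed function at node $i$. As in [17], consider a random path from the root to a leaf. Its transition probability $\pi_{ij}$ is the given weight at a combination node, and $e^{(\phi_j-\phi_i)/\theta}$ at a maximum node. Put $\xi_{ij}=\theta\nabla\ln\pi_{ij}$. This vector is $0$ in the first case and $\nabla\phi_j-\nabla\phi_i$ in the second. Differentiation gives

$$\nabla\phi_i=\sum_j\pi_{ij}\nabla\phi_j,\qquad \nabla^2\phi_i=\sum_j\pi_{ij}\big(\nabla^2\phi_j+\theta^{-1}\xi_{ij}\xi_{ij}^\top\big).\tag{2.1}$$

Along the path, $\nabla\phi_i$ is therefore a martingale bounded by $G$, and $\langle\nabla^2\phi_ih,h\rangle$ is a nonnegative supermartingale.

Let $P_\sigma(x)$ be the probability of the path $\sigma$, and let $\Xi_\sigma=\theta\nabla\ln P_\sigma$. Then $\Xi$ is the sum of the martingale increments at maximum nodes, so $\|\Xi\|\le2dG$. Orthogonality of the increments and (2.1) give

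$$\mathbb E\|\Xi\|^2\le G^2,\qquad \nabla^2\phi=\mathbb E\nabla^2\phi_{\rm leaf}+\theta^{-1}\mathbb E\,\Xi\Xi^\top.$$

Take $\Psi=(2\sqrt{\theta P_\sigma})_\sigma$. The rows of $\Sigma$ are $\sqrt{P_\sigma/\theta}\,\Xi_\sigma^\top$, which proves (ii) and (iii). The same argument at any node gives $\nabla^2\phi_i\preceq\Lambda I$ with $\Lambda=G^2/\theta+\ell$.

The rows of $\partial_h\Sigma$ are

$$\sqrt{P_\sigma/\theta}\,\Big(\frac{\langle\Xi_\sigma,h\rangle}{2\theta}\Xi_\sigma+\partial_h\Xi_\sigma\Big)^\top.$$

Write $b^2=\langle\nabla^2\phi\,h,h\rangle$ with $b\ge0$. The first terms form a matrix of Frobenius norm at most $dGb/\theta\le db\sqrt{\Lambda/\theta}$. The vector $\partial_h\Xi$ is a signed sum of at most $2d$ vectors $\nabla^2\phi_ih$, each taken at a stopping time of the path. By optional stopping, each has second moment at most $\Lambda b^2$. Hence $\|\partial_h\Sigma\|_F\le3db\sqrt{\Lambda/\theta}$, which is (iv). ∎

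**Example 2.1.** Let $a_i$ be the rows of $A$. The loss $\|Ax-b\|_1$ is a convex combination of absolute values of affine functions with Lipschitz constant $G=\sum_i\|a_i\|$, plus a constant. Proposition 2.1 applies with $d=1$, $m=2$ and $\ell=0$. The quantile and hinge losses are treated in the same way. For $\|Ax-b\|_\infty$ one may take $G=\max_i\|a_i\|$.

**Example 2.2.** Let $h_1,\dots,h_r$ be convex $C^2$ functions with bounded gradients and Hessians on $\Omega$. The function $\max_ih_i$ and the exact penalty $\eta\sum_i\max\{h_i,0\}$, $\eta>0$, are covered with $d=1$.

**Example 2.3.** For $c(x)=\|Ax-b\|$ with $A\neq0$, the function $\phi(x)=(\|Ax-b\|^2+\mu^2)^{1/2}$ is $(2\|A\|_F,0,0)$-regular.

To see this, put $z=Ax-b$ and let $(\gamma,\gamma_0)$ be a standard Gaussian vector. Then $\phi(x)=\mathbb E\vartheta(\langle\gamma,z\rangle)$, where

$$\vartheta(s)=\sqrt{\pi/2}\ \mathbb E|s+\mu\gamma_0|,\qquad \vartheta''(s)=\mu^{-1}e^{-s^2/(2\mu^2)}.$$

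Take the $L^2$-valued map $\Psi(x)=\int_0^{\langle\gamma,z\rangle}\sqrt{\vartheta''}$. Items (i)–(iii) are immediate, and

$$\|\partial_h\Sigma\,u\|^2=\frac1{4\mu^2}\,\mathbb E\Big[\vartheta''(\langle\gamma,z\rangle)\frac{\langle\gamma,z\rangle^2}{\mu^2}\langle\gamma,Ah\rangle^2\langle\gamma,Au\rangle^2\Big].$$

After normalization, the weight $\vartheta''$ makes $\gamma$ a centered Gaussian vector with covariance $(I+zz^\top/\mu^2)^{-1}\preceq I$. Under this law, $\langle\gamma,z\rangle/\mu$ has variance at most one. Hölder's inequality and the Gaussian sixth moment bound the last display by $\frac{15}{4\mu^2}\|Au\|^2\langle\nabla^2\phi\,h,h\rangle$. Summing over an orthonormal basis proves (iv).

If each $\tilde c_i$ is $(M_i,0,0)$-regular and $M=\sum_iM_i$, then $\sum_i\tilde c_i(x,\mu M_i/M)$ is $(M,0,0)$-regular, with $\Psi=(\Psi_i)_i$. Thus sums of Euclidean norms are also covered.

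**Example 2.4.** Consider the logistic loss $c(x)=\frac1r\sum_{i=1}^r\ln(1+e^{\langle a_i,x\rangle})$ with $\|a_i\|\le G$. Replace $\ln(1+e^s)$ by $\vartheta(s)=\theta\ln(1+e^{s/\theta})$, where $\theta=\max\{1,\mu\}$. Then $\vartheta''\le1/4$, $|\vartheta'''|\le\vartheta''/\theta$ and $\theta^2\ge\mu$. The choice $\Psi_i=r^{-1/2}\int_0^{\langle a_i,x\rangle}\sqrt{\vartheta''}$ shows that this smoothing function is $(0,G^2/4,0)$-regular.

## 3 SQAP algorithm and convergence analysis

Fix $x^0$ and $R>0$ such that $B(x^0,R)$ contains a solution. Let $\tilde c$ be $(M,\tau,\ell)$-regular on a set $\Omega\supseteq B(x^0,2R)$, and put $\mathcal X_R=\mathcal X\cap B(x^0,R)$.

### 3.1 SQAP algorithm

The algorithm runs in stages, with $\mu$ fixed during each stage. Given $\mu$, let $J\ge10$ be the least integer such that $T=2^J$ satisfies

$$T^3\ge\frac{(L_\mu+\ell)R^2}{\mu},\qquad \frac{T^2}{4J}\ge\frac{\ell R^2}{\mu}.\tag{3.1}$$

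Set

$$L=T^3,\quad\lambda=\frac{T^2}{4J},\quad\alpha=\frac{4J}T,\quad\rho=T^{-6},\quad\zeta=T^{-13},\quad\omega=10^7,$$

and $t_j=2^j$ for $0\le j\le2J$. Note that $\alpha<1/2$ and $\lambda>40$.

Within the stage we use the rescaled functions

$$\phi(x)=\mu^{-1}\tilde c(x^0+Rx,\mu),\qquad \hat g(x)=\mu^{-1}(g+\iota_{\mathcal X_R})(x^0+Rx),\qquad F=\phi+\hat g.$$

Thus $\operatorname{dom}F\subseteq B(0,1)$. We replace $\Psi$ by $\mu^{-1/2}\Psi(x^0+R\,\cdot)$. On $B(0,2)$, Definition 2.1 and (3.1) give

$$0\preceq\nabla^2\phi-\Sigma^\top\Sigma\preceq\lambda I,\quad\nabla^2\phi\preceq LI,\quad\|\Sigma\|_F^2\le L,\quad\|\partial_h\Sigma\|_F^2\le L\langle\nabla^2\phi\,h,h\rangle.\tag{3.2}$$

We call $(p,v)$ a *certificate at $y$* if

$$v\in\partial F(p),\qquad\|p+v/\lambda-y\|\le\zeta.$$

Then $p$ is the exact proximal point of $F/\lambda$ at a point within $\zeta$ of $y$.

The extrapolation uses the weights

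$$\beta_{k0}=\frac1k,\qquad\beta_{ki}=\frac1{(k-i)(k-i+1)}\quad(1\le i<k).$$

They satisfy

$$\sum_{i<k}\beta_{ki}=1,\qquad\sum_{k>i}\beta_{ki}\le1\ \ (i\ge1),\qquad\sum_{k=1}^T\beta_{k0}\le J.\tag{3.3}$$

A *dyadic interval* is a subset of $\{0,\dots,T-1\}$ of the form $\{a2^j,\dots,(a+1)2^j-1\}$, with nonnegative integers $a,j$.

**Algorithm 1 (SQAP).**

**Input.** Take $x^0,R,M,\tau,\ell$ and $\epsilon>0$. Set $\mu=MR+(\tau+\ell)R^2$ and
$$\hat x=\arg\min_{x\in\mathcal X_R}\Big\{\langle\nabla\tilde c(x^0,\mu),x\rangle+g(x)+\frac{\mu}{2R^2}\|x-x^0\|^2\Big\}.$$

**Step 1.** Starting from $(\hat x-x^0)/R$, make $4JT$ proximal gradient steps $x\mapsto x^+$ on $F$ with step size $1/L$. Each gives a subgradient
$$v=\nabla\phi(x^+)-\nabla\phi(x)-L(x^+-x)\in\partial F(x^+).$$
Let $(p^0,v^0)$ be the pair $(x^+,v)$ with the least $\|v\|$. Set $y^0=p^0+v^0/\lambda$ and $z^0=0$. For each dyadic interval $I$, create a matrix $X_I=0\in\mathbb R^{n\times n}$.

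**Step 2.** For $k=1,\dots,T$, compute
$$\begin{aligned}y^k&=\alpha z^{k-1}+(1-\alpha)\sum_{i<k}\beta_{ki}p^i,\\(p^k,v^k)&=\mathrm{Move}\big(p^{k-1},v^{k-1},y^{k-1},y^k,\{I:k-1\in I\}\big),\\z^k&=z^{k-1}-v^k/T.\end{aligned}$$

**Step 3.** Set $\hat x=x^0+\frac RT\sum_{k=1}^Tp^k$. If $8\mu\le\epsilon$, return $\hat x$. Otherwise halve $\mu$ and go to Step 1.

The procedure Move turns a certificate at one point into a certificate at another. It uses two subroutines, both of which depend on a current model matrix $\widehat W$.

The first subroutine tries to minimize $\psi+q$ over a ball $\mathcal B$, where $\psi=\phi+\frac{t^2}2\|\cdot-y\|^2$ and $q\in\{0,\hat g\}$.

**Procedure $\mathrm{Solve}(q,y,t,\mathcal B)$.** Put $Q=\widehat W^\top\widehat W+t^2I$ and choose $a_0\in\mathcal B\cap\operatorname{dom}q$. For $i=0,1,\dots$, do the following.

1. Compute
$$a_{i+1}=\arg\min_{x\in\mathcal B}\Big\{\langle\nabla\psi(a_i),x\rangle+q(x)+\frac\omega2\|x-a_i\|_Q^2\Big\}.\tag{3.4}$$
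Put $s_i=a_{i+1}-a_i$, $w_i=Q^{-1}(\nabla\psi(a_{i+1})-\nabla\psi(a_i))$ and $\xi_i=Q(w_i-\omega s_i)$.
2. If $\|\xi_i\|\le\zeta$, *succeed* and return $(a_{i+1},\xi_i)$.
3. If $\|s_i-w_i/\omega\|_Q^2>(1-\omega^{-2})\|s_i\|_Q^2$, *fail* and return $U=\{s_i/\|s_i\|,\ w_i/\|w_i\|\}$.

The second subroutine uses a failure to find a correction of the model.

**Procedure $\mathrm{Probe}(p,U)$.** Set $t=\sqrt\lambda$.

1. For each $u\in U$ and each $t_j\ge2t$, call
$$\mathrm{Solve}\big(0,\ p+t_j^{-2}(\nabla\phi(p)+\rho u),\ t_j,\ B(p,\rho)\big).$$
If a call fails, replace $U$ by its output, set $t=t_j$, and restart this step. If all calls succeed, denote the returned points by $x_{u,j}$.
2. For $u\in U$, put
$$r(u)=\sum_{t_j\ge2t}\Big(t_ju-t_j^3\,\frac{x_{u,j}-p}{\rho}\Big)-\widehat Wu.$$
If $\|r(u)\|\ge8t$ for some $u\in U$, return $Z=r(u)u^\top/\|r(u)\|$. Otherwise return nothing.

**Procedure $\mathrm{Move}(p,v,y,y',\mathcal A)$.** Here $(p,v)$ is a certificate at $y$, and $\mathcal A$ is a set of indices of stored matrices. These matrices are shared by all calls in the stage.

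1. Put $\mathcal B=B(y'-v/\lambda,\,2L^{-1/2})$. If $\mathcal B\cap\operatorname{dom}\hat g=\emptyset$, go to step 4. Otherwise set $\widehat W=\sum_{e\in\mathcal A}X_e$ and call $\mathrm{Solve}(\hat g,y',\sqrt\lambda,\mathcal B)$.
2. If it succeeds with $(x,\xi)$ and $x\in\operatorname{int}\mathcal B$, return $(x,\ \xi+\lambda(y'-x))$.
3. (*Update.*) If it fails with output $U$, call $\mathrm{Probe}(p,U)$. If a matrix $Z$ is returned, add $\frac{\sqrt\lambda}{4J}Z$ to every $X_e$ with $e\in\mathcal A$, and go to step 1.
4. (*Split.*) In all remaining cases, put $\bar y=(y+y')/2$ and compute $(\bar p,\bar v)=\mathrm{Move}(p,v,y,\bar y,\mathcal A)$. Create a new index $e$ with $X_e=0$. Return $\mathrm{Move}(\bar p,\bar v,\bar y,y',\mathcal A\cup\{e\})$.

### 3.2 Some basic estimations

Throughout this subsection we fix one stage. For $t\ge\sqrt\lambda$, write

$$\|u\|_{x,t}^2=\|\Sigma(x)u\|^2+t^2\|u\|^2.$$

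**Lemma 3.1.** *For $x,x'\in B(0,2)$ and $t\ge\sqrt\lambda$,*

$$\|\Sigma(x)-\Sigma(x')\|_F^2\le L\langle\nabla\phi(x)-\nabla\phi(x'),x-x'\rangle\le L^2\|x-x'\|^2,\tag{3.5}$$

$$\|u\|_{x',t}\le e^{\sqrt L\|x-x'\|}\|u\|_{x,t}.\tag{3.6}$$

*Proof.* Integrating the last inequality of (3.2) along the segment and using the Cauchy–Schwarz inequality gives (3.5). The second derivative of $\Psi$ is symmetric, so

$$\|\partial_h\Sigma(x)u\|=\|\partial_u\Sigma(x)h\|\le\sqrt L\,\|h\|\,\|u\|_{x,t}.$$

Gronwall's inequality now gives (3.6). ∎

Put $H(x)=\Sigma(x)^\top\Sigma(x)$. The matrix that the algorithm learns is the following rational substitute for $H(x)^{1/2}$:

$$W(x)=\sum_{j=0}^{2J}\Big(t_jI-t_j^3\big(H(x)+t_j^2I\big)^{-1}\Big).\tag{3.7}$$

**Lemma 3.2.** *For $x,x'\in B(0,2)$,*

$$\|W(x)u\|\le4\|\Sigma(x)u\|,\qquad\|\Sigma(x)u\|\le3\|W(x)u\|+3\|u\|,$$

$$\|W(x)-W(x')\|_F\le10\|\Sigma(x)-\Sigma(x')\|_F.$$

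*Proof.* We have $W=\chi(H^{1/2})$ for the even function $\chi(s)=\sum_jt_js^2/(s^2+t_j^2)$. For $s>0$, summing geometric series gives

$$\chi(s)\le\sum_j\min\Big\{t_j,\frac{s^2}{t_j}\Big\}\le4s,\qquad0\le\chi'(s)\le\sum_j\min\Big\{\frac{2s}{t_j},\frac{2t_j^3}{s^3}\Big\}\le7.$$

If $1\le s\le\sqrt L$, the term with $t_j\in(s/2,s]$ gives $\chi(s)\ge2s/5$. Hence $s^2\le9(\chi(s)^2+1)$ on $[0,\sqrt L]$. This proves the first two inequalities.

For symmetric matrices $A,A'$ with orthonormal eigenpairs $(a_i,e_i)$ and $(a_j',e_j')$,

$$\|\chi(A)-\chi(A')\|_F^2=\sum_{i,j}\big(\chi(a_i)-\chi(a'_j)\big)^2\langle e_i,e_j'\rangle^2\le49\|A-A'\|_F^2.$$

The ranges of $\Sigma(x)$ and $\Sigma(x')$ span a finite-dimensional space. We may therefore apply this inequality to $A=\begin{pmatrix}0&\Sigma^\top\\\Sigma&0\end{pmatrix}$ at the two points. The upper left block of $\chi(A)$ is $W$, and $7\sqrt2<10$. ∎

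Fix a reference point $p\in B(0,1)$. We call $u$ a *$t$-witness* if

$$\|(W(p)-\widehat W)u\|>16t\|u\|.$$

We call a set *$(p,t)$-stable* if $\frac1{41}\|\cdot\|_{p,t}\le\|\cdot\|_{x,t}\le41\|\cdot\|_{p,t}$ at each of its points $x$.

**Lemma 3.3.** *Every call of Solve made by the algorithm has the following properties.*

- *(i) It stops after $O(\ln(\|Q\|/\zeta))$ gradient evaluations.*
- *(ii) If it succeeds with $(x,\xi)$, then $\xi\in\partial(\psi+q+\iota_{\mathcal B})(x)$, and $x$ is within $\zeta$ of the minimizer of $\psi+q$ on $\mathcal B$.*
- *(iii) If it fails and $\mathcal B\cap\operatorname{dom}q$ is $(p,t)$-stable, then its output contains a $t$-witness.*

*Proof.* In every call, $t\ge\sqrt\lambda\ge1$, $\operatorname{diam}\mathcal B\le1$, and $\mathcal B\cap\operatorname{dom}q\subseteq B(0,2)$.

(i) Proximal maps in the metric $Q$ are nonexpansive, so $\|s_{i+1}\|_Q\le\|s_i-w_i/\omega\|_Q$. As long as the failure test does not apply, we therefore have

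$$\|\xi_i\|\le\omega\|Q\|^{1/2}\|s_i-w_i/\omega\|_Q\le\omega\|Q\|(1-\omega^{-2})^{(i+1)/2}.$$

(ii) The inclusion follows from the optimality condition of (3.4). The distance bound follows from $t^2$-strong convexity.

(iii) Let $s,w$ be the vectors at the failure. Then $s\ne0$ and $Qw=\bar Hs$, where $\bar H\succ0$ is the average of $\nabla^2\psi$ along the last step. In particular, $w\ne0$. If $u$ is not a $t$-witness, Lemma 3.2 gives

$$\|u\|_Q\le4\|\Sigma(p)u\|+17t\|u\|\le18\|u\|_{p,t},$$

$$\|u\|_{p,t}\le3\|\widehat Wu\|+52t\|u\|\le53\|u\|_Q.$$

By (3.2), $\|u\|_{x,t}^2\le\langle\nabla^2\psi(x)u,u\rangle\le2\|u\|_{x,t}^2$. Since $2(41\cdot53)^2\le\omega$, stability yields

$$\omega^{-1}\|u\|_Q^2\le\langle\bar Hu,u\rangle\le\omega\|u\|_Q^2.$$

Suppose that neither $s$ nor $w$ is a $t$-witness. Then

$$\|w\|_Q^2=\langle\bar Hs,w\rangle\le\langle\bar Hs,s\rangle^{1/2}\sqrt\omega\,\|w\|_Q,$$

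so $\|w\|_Q^2\le\omega\langle\bar Hs,s\rangle$. Consequently,

$$\|s-w/\omega\|_Q^2\le\|s\|_Q^2-\omega^{-1}\langle\bar Hs,s\rangle\le(1-\omega^{-2})\|s\|_Q^2.$$

This contradicts the failure. ∎

**Lemma 3.4.** *Probe makes $O(J^2)$ calls of Solve. Any matrix that it returns satisfies*

$$\|Z\|_F=1,\qquad\langle Z,W(p)-\widehat W\rangle\ge\sqrt\lambda.\tag{3.8}$$

*If its input contains a $\sqrt\lambda$-witness, it does return a matrix.*

*Proof.* Each restart at least doubles $t$, and $t\le t_{2J}$. This bounds the number of calls.

Consider the final pass. Let $p+\Delta$ be the exact minimizer in the call for $(u,j)$. In that call $\nabla\psi(p)=-\rho u$, so strong convexity gives $\|\Delta\|\le\rho/t_j^2<\rho$. The minimizer is thus interior, and

$$\Delta=\rho(\tilde H+t_j^2I)^{-1}u,\qquad\tilde H=\int_0^1\nabla^2\phi(p+s\Delta)\,ds.$$

By (3.2) and (3.5), $\|\tilde H-H(p)\|\le\lambda+2L^{3/2}\rho\le2\lambda$. The resolvent identity and Lemma 3.3(ii) give

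$$t_j^3\Big\|\frac{x_{u,j}-p}\rho-(H(p)+t_j^2I)^{-1}u\Big\|\le\frac{2\lambda}{t_j}+\frac{t_j^3\zeta}\rho.$$

The sum of these errors over $t_j\ge2t$ is at most $2\lambda/t+2/T\le3t$. The omitted terms of (3.7) have total norm at most $\sum_{t_j<2t}t_j\le4t$. Hence

$$\|r(u)-(W(p)-\widehat W)u\|\le7t.\tag{3.9}$$

If $\|r(u)\|\ge8t$, then $\langle Z,W(p)-\widehat W\rangle\ge\|r(u)\|-7t\ge\sqrt\lambda$. This proves (3.8).

By (3.6), the ball $B(p,\rho)$ is $(p,t_j)$-stable. Lemma 3.3(iii) shows that after any restart, $U$ contains a $t$-witness for the new value of $t$. If the input contains a $\sqrt\lambda$-witness, the final pass therefore has a $t$-witness $u$. By (3.9), $\|r(u)\|>9t$, so a matrix is returned. ∎

We next measure the distance between proximal subproblems. Let

$$\Phi(y)=\min_x\Big\{F(x)+\frac\lambda2\|x-y\|^2\Big\},$$

and let $P(y)$ be the minimizer. Recall that $\nabla\Phi(y)=\lambda(y-P(y))$ belongs to $\partial F(P(y))$ and is $\lambda$-Lipschitz. Define

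$$D(y,y')=\Phi(y)-\Phi(y')-\langle\nabla\Phi(y'),y-y'\rangle,$$

$$\Gamma(y)=\big(L^{-1/2}\Sigma(P(y)),\ \lambda^{-1/2}\nabla\Phi(y)\big).$$

The map $\Gamma$ takes values in a product Hilbert space, with the Frobenius norm on the first factor. Let $\mathcal L(y,y')$ be the length of the curve traced by $\Gamma$ on the segment $[y,y']$. Put

$$\delta=\sqrt{\lambda/L}=(4JT)^{-1/2}.$$

Since $T\ge2^{10}$, both $\sqrt\lambda\,\zeta$ and $12\sqrt\lambda\,T^{-2}$ are at most $\delta/2$.

**Lemma 3.5.** *The map $\Gamma$ is $\sqrt\lambda$-Lipschitz. For $y,y'\in B(0,6)$,*

$$\mathcal L(y,y')^2\le\delta^2+4J\,D(y,y').\tag{3.10}$$

*If $(p,v)$ and $(p',v')$ are certificates at $y$ and $y'$, then*

$$\|W(p)-W(p')\|_F\le10\sqrt L\,\big(\mathcal L(y,y')+\delta\big).\tag{3.11}$$

*Proof.* Put $b=\nabla\Phi(y)-\nabla\Phi(y')$. By (3.5) and the monotonicity of $\partial\hat g$,

$$\|\Gamma(y)-\Gamma(y')\|^2\le\langle b,P(y)-P(y')\rangle+\frac{\|b\|^2}\lambda=\langle b,y-y'\rangle\le\lambda\|y-y'\|^2.$$

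Let $y_s=y+s(y'-y)$ and $m(s)=\langle\nabla\Phi(y_s),y'-y\rangle$. The same inequality shows that the speed of $s\mapsto\Gamma(y_s)$ is at most $\sqrt{m'(s)}$ almost everywhere. Integration by parts gives $\int_0^1s\,m'(s)\,ds=D(y,y')$. Splitting the length integral at $s=T^{-2}$ and applying the Cauchy–Schwarz inequality, we get

$$\mathcal L(y,y')\le12\sqrt\lambda\,T^{-2}+\sqrt{\ln(T^2)\,D(y,y')}\le\frac\delta2+\sqrt{2J\,D(y,y')}.$$

This proves (3.10). Finally, $p=P(p+v/\lambda)$ and $\|\Gamma(p+v/\lambda)-\Gamma(y)\|\le\delta/2$, and likewise for $p'$. Lemma 3.2 gives (3.11). ∎

**Lemma 3.6.** *A call of Move splits only if $\mathcal L(y,y')>\delta/2$. If $y,y'\in B(0,6)$ and $|\mathcal A|=J+1$, the call terminates with a certificate at $y'$. Its recursion depth is at most $2J$, and all index sets in the recursion have at most $4J$ elements.*

*Proof.* Suppose that $\mathcal L(y,y')\le\delta/2$, and let $p'=P(y')$. Then $\|\Gamma(p+v/\lambda)-\Gamma(y')\|\le\delta$, so

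$$\|\Sigma(p)-\Sigma(p')\|\le\sqrt\lambda,\qquad\|p'-(y'-v/\lambda)\|\le L^{-1/2}.$$

The first inequality shows that the norms $\|\cdot\|_{p,\sqrt\lambda}$ and $\|\cdot\|_{p',\sqrt\lambda}$ differ by a factor of at most $2$. The second shows that $p'\in\mathcal B$ and that every point of $\mathcal B$ is within $3L^{-1/2}$ of $p'$. By (3.6) and $2e^3<41$, the set $\mathcal B\cap\operatorname{dom}\hat g$ is $(p,\sqrt\lambda)$-stable.

If Solve succeeds, its point is within $\zeta$ of $p'$, and hence lies in $\operatorname{int}\mathcal B$. If Solve fails, Lemmas 3.3 and 3.4 show that an update follows. Thus the call does not split.

At depth $2J$, the segment has $\mathcal L\le12\sqrt\lambda\,T^{-2}\le\delta/2$. This bounds the depth and gives $|\mathcal A|\le3J+1\le4J$ throughout.

Within one call, each update adds $bZ$ to $\widehat W$, where $b=|\mathcal A|\sqrt\lambda/(4J)\in(0,\sqrt\lambda]$ is fixed. By (3.8), it lowers $\|W(p)-\widehat W\|_F^2$ by at least $b\sqrt\lambda$. Each call therefore makes finitely many updates.

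In step 2 the ball constraint is inactive, so $v'=\xi+\lambda(y'-x)\in\partial F(x)$. Moreover, $\|x+v'/\lambda-y'\|=\|\xi\|/\lambda\le\zeta$. Hence the output is a certificate at $y'$. ∎

The next proposition is the Lyapunov estimate. Because the extrapolation involves all earlier iterates, it controls all pairs of subproblems.

**Proposition 3.1.** *Suppose that a stage starts with $\hat x\in\mathcal X_R$ and $f(\hat x)-f^*\le16\mu$. Then it terminates with $\hat x\in\mathcal X_R$ and $f(\hat x)-f^*\le8\mu$. Moreover, $\|y^k\|\le5$ for all $k$, and*

$$\sum_{0\le i<k\le T}\beta_{ki}\,\mathcal L(y^i,y^k)^2=O(J^2).\tag{3.12}$$

*Proof.* Let $x^*\in B(0,1)$ be a solution in the rescaled variables, and put $E(x)=F(x)-F(x^*)+2$. On $\operatorname{dom}F$, Definition 2.1(i) gives

$$0\le\frac{f(x^0+Rx)-f^*}\mu\le E(x)\le\frac{f(x^0+Rx)-f^*}\mu+4.\tag{3.13}$$

Step 1 starts with $E\le20$. Each of its $4JT=L/\lambda$ iterations lowers $E$ by at least $\frac L2\|x^+-x\|^2$. Since $0\preceq\nabla^2\phi\preceq LI$, this decrease is at least $\|v\|^2/(2L)$. Writing $E_k=E(p^k)$, we obtain

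$$E_0\le20,\qquad\|v^0\|^2\le40\lambda,\qquad\|y^0\|\le2.$$

Suppose that the first $K$ iterations of Step 2 have been completed. For $i<k\le K$, put

$$D_{ik}=F(p^i)-F(p^k)-\langle v^k,p^i-p^k\rangle\ge0.$$

Combine these identities, with weights $(1-\alpha)\beta_{ki}$, and the inequality $2-E_k\ge\langle v^k,x^*-p^k\rangle$, with weight $\alpha$. By the definition of $y^k$,

$$(1-\alpha)\sum_{i<k}\beta_{ki}(E_i-D_{ik})+2\alpha-E_k\ge\langle v^k,y^k-p^k\rangle+\alpha\langle v^k,x^*-z^{k-1}\rangle.$$

The certificate and the update of $z^k$ give

$$\langle v^k,y^k-p^k\rangle\ge\frac{\|v^k\|^2}{\lambda}-\zeta\|v^k\|\ge\frac{3\|v^k\|^2}{4\lambda}-\lambda\zeta^2,$$

$$\alpha\langle v^k,x^*-z^{k-1}\rangle=2J\big(\|z^k-x^*\|^2-\|z^{k-1}-x^*\|^2\big)-\frac{\|v^k\|^2}{2\lambda}.$$

Sum over $k=1,\dots,K$. Using (3.3) and $E_i\ge0$, we find

$$\begin{aligned}&\alpha\sum_{k=1}^KE_k+(1-\alpha)\sum_{i<k\le K}\beta_{ki}D_{ik}+\sum_{k=1}^K\frac{\|v^k\|^2}{4\lambda}+2J\|z^K-x^*\|^2\\&\qquad\le JE_0+2J+T(2\alpha+\lambda\zeta^2)\le31J.\end{aligned}\tag{3.14}$$

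In particular, $\|z^K\|\le5$. If $K<T$, this gives $\|y^{K+1}\|\le5$, and the next iteration terminates by Lemma 3.6. By induction, (3.14) holds with $K=T$. Since $\alpha T=4J$, the average of $E_1,\dots,E_T$ is less than $8$. Convexity and (3.13) give the bound on $f(\hat x)$.

Put $\tilde y^k=p^k+v^k/\lambda\in B(0,6)$. Then $\nabla\Phi(\tilde y^k)=v^k$ and $\Phi(\tilde y^k)=F(p^k)+\|v^k\|^2/(2\lambda)$. Hence

$$D(\tilde y^i,\tilde y^k)=D_{ik}+\frac{\|v^i-v^k\|^2}{2\lambda}.$$

Since $\nabla\Phi$ is $\lambda$-Lipschitz, moving one argument of $D$ by at most $\zeta$ inside $B(0,6)$ changes its value by at most $13\lambda\zeta$. Therefore

$$D(y^i,y^k)\le D_{ik}+\frac{\|v^i\|^2+\|v^k\|^2}\lambda+26\lambda\zeta.$$

By (3.3), (3.14) and $\|v^0\|^2\le40\lambda$, we get $\sum_{i<k}\beta_{ki}D(y^i,y^k)=O(J)$. Now (3.10) and $T\delta^2\le1$ imply (3.12). ∎

**Proposition 3.2.** *Under the assumption of Proposition 3.1, the stage uses $O(J^8T)$ gradient evaluations.*

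*Proof.* Put $\mathcal L_k=\mathcal L(y^{k-1},y^k)$. Since $\beta_{k,k-1}\ge1/2$, (3.12) gives $\sum_k\mathcal L_k^2=O(J^2)$.

*Number of splits.* In iteration $k$, the calls at a fixed depth correspond to nonoverlapping segments. Their $\mathcal L$-lengths sum to at most $\mathcal L_k$. By Lemma 3.6, the total number of splits is at most

$$2J\sum_k\frac{2\mathcal L_k}\delta\le\frac{4J\sqrt T}\delta\Big(\sum_k\mathcal L_k^2\Big)^{1/2}=O(J^{5/2}T).$$

The number of calls of Move has the same bound.

*Comparison matrices.* The stage is finite, so we may use its whole history to define fixed matrices $X_e^*$.

For a dyadic interval $I$, let $\overline W_I$ be the average of $W(p^k)$ over $k\in I$. For the full interval, put $X_I^*=\overline W_I$. For any other interval, with parent $I^+$, put $X_I^*=\overline W_I-\overline W_{I^+}$. For an index $e$ created by a split, put $X_e^*=W(\bar p)-W(p)$. By telescoping, every call of Move satisfies

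$$\sum_{e\in\mathcal A}X_e^*=W(p).\tag{3.15}$$

For the full interval, Lemma 3.2 gives $\|X_I^*\|_F^2\le16L$. If $I$ has sibling $I'$, then

$$\|X_I^*\|_F^2=\frac14\|\overline W_I-\overline W_{I'}\|_F^2\le\frac1{4|I|^2}\sum_{i\in I,\ k\in I'}\|W(p^i)-W(p^k)\|_F^2.$$

Each pair $i<k$ is separated by exactly one pair of siblings, and for those siblings $\beta_{ki}\ge1/(4|I|^2)$. Thus (3.11) and (3.12) give

$$\sum_I\|X_I^*\|_F^2\le16L+400L\sum_{i<k}\beta_{ki}\big(\mathcal L(y^i,y^k)^2+\delta^2\big)=O(J^2L).$$

A split of $[y,y']$ has $\delta<2\mathcal L(y,y')$. By (3.11), its matrix satisfies $\|X_e^*\|_F\le30\sqrt L\,\mathcal L(y,y')$. Summing over the at most $2J$ depths, the splits contribute at most $1800JL\sum_k\mathcal L_k^2$. Altogether,

$$\sum_e\|X_e^*\|_F^2=O(J^3L).\tag{3.16}$$

*Number of updates.* We use the classical perceptron argument. Consider $V=\sum_e\|X_e-X_e^*\|_F^2$, where matrices not yet created count as zero. Put $b=\sqrt\lambda/(4J)$. By (3.8) and (3.15), an update lowers $V$ by

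$$2b\langle Z,W(p)-\widehat W\rangle-|\mathcal A|b^2\ge2b\sqrt\lambda-4Jb^2=\frac\lambda{4J}.$$

By (3.16), the number of updates is $O(J^4L/\lambda)=O(J^5T)$.

*Number of gradients.* The last bound implies $\|\widehat W\|=O(\sqrt\lambda\,J^5T)$ throughout. Since also $t\le T^2$, each call of Solve uses $O(J)$ gradients by Lemma 3.3(i). Each pass through steps 1–3 of Move then uses $O(J^3)$ gradients by Lemma 3.4. The number of passes is at most the number of calls plus the number of updates, which is $O(J^5T)$. Step 1 of Algorithm 1 adds $O(JT)$ gradients. ∎

### 3.3 Convergence rate for the objective values

**Theorem 3.1.** *Let $B(x^0,R)$ contain a solution of (1.1), and let $\tilde c$ be $(M,\tau,\ell)$-regular on a set containing $B(x^0,2R)$. For every $\epsilon>0$, the SQAP algorithm returns $\hat x\in\mathcal X$ with $f(\hat x)-f^*\le\epsilon$. It uses $O(N\ln^9N)$ evaluations of $\nabla\tilde c$, where $N$ is given by (1.2).*

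*Proof.* The initial value $\mu_1=MR+(\tau+\ell)R^2$ satisfies $L_{\mu_1}+\ell\le\mu_1/R^2$. The initial $\hat x$ is therefore a proximal gradient step with an admissible step size. By the standard inequality for such a step [3, Lemma 2.3], its smoothed objective value exceeds that of any point of $\mathcal X_R$ by at most $\mu_1/2$. Hence $f(\hat x)-f^*\le\frac52\mu_1$.

Proposition 3.1 now applies inductively to all stages, with $\mu_s=2^{1-s}\mu_1$. The stopping rule gives the required accuracy.

If there is only one stage, then $T=2^{10}$ and the cost is $O(1)$. Otherwise all $\mu_s$ exceed $\epsilon/16$. Since $\mu_1/\epsilon\le3N^3$, there are $O(\ln N)$ stages. Let $N_s$ be the expression (1.2) with $\mu_s$ in place of $\epsilon$. Summing geometric series gives $\sum_sN_s=O(N)$. By (3.1), stage $s$ has $T=O(N_s\sqrt{\ln N_s})$ and $J=O(\ln N)$. Proposition 3.2 completes the proof. ∎

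**Corollary 3.1.** *Up to factors polylogarithmic in the displayed bounds, the following numbers of gradients suffice.*

- *(i) For the functions of Proposition 2.1,*
$$2+\Big(\frac{d^2GR\ln m}\epsilon\Big)^{2/3}+d\Big(\frac{\ell R^2\ln m}\epsilon\Big)^{1/3}+\Big(\frac{\ell R^2}\epsilon\Big)^{1/2}.$$
- *(ii) For $c(x)=\sum_i\|A_ix-b_i\|$, which includes $\ell_1$ regression,*
$$2+\Big(\frac{R\sum_i\|A_i\|_F}\epsilon\Big)^{2/3}.$$
- *(iii) For the logistic loss of Example 2.4,*
$$2+\Big(\frac{G^2R^2}\epsilon\Big)^{1/3}.$$

**Remark 3.1.** The subproblems (3.4) involve no evaluation of $c$ or $\tilde c$, but they are more expensive than a Euclidean proximal step. We claim no improvement in running time or memory, and we have not optimized the constants or logarithms. Also, $M$ is of Frobenius type and can exceed the operator-norm constant in the classical $1/k$ bound. For a maximum of $G$-Lipschitz functions, the two constants agree up to a logarithmic factor.

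### 3.4 Sequential convergence

We now remove the need to know the constants and obtain a convergent sequence.

For $s=1,2,\dots$, run Algorithm 1 from $x^0$ with

$$M=\tau=\ell=R=s,\qquad\epsilon=8^{-s},$$

and with $g$ replaced by $g+s8^{-s}\|\cdot-x^0\|^2$. Abandon run $s$ if it requests more than $s^{11}4^s$ gradients. Let $x^k$ be the output of the last run completed within the first $k$ gradient evaluations, or $x^0$ if there is none.

Every run is finite, even when its constants are wrong. Indeed, a call of Move evaluates a gradient whenever $\|y-y'\|\le L^{-1/2}$, because then $p\in\mathcal B$.

**Theorem 3.2.** *Suppose that $\tilde c$ is a regular smoothing function of $c$ on $\mathbb R^n$, with unknown constants. Then*

$$f(x^k)-f^*=O\Big(\frac{\ln^{18}k}{k^{3/2}}\Big)\qquad(k\to\infty),$$

*and $\{x^k\}$ converges to the projection $\bar x$ of $x^0$ onto the solution set of (1.1).*

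*Proof.* Put $d_0=\|\bar x-x^0\|$. Comparison with $\bar x$ shows that the solution of each regularized problem lies in $B(x^0,d_0)$. Regularity is preserved when the constants are increased. Hence Theorem 3.1 applies to all sufficiently late runs.

In run $s$ we have $N=O(s^{4/3}4^s)$, so the cost is $O(s^{31/3}4^s)$. Late runs are therefore not abandoned. Their outputs $\hat x_s\in\mathcal X$ satisfy

$$f(\hat x_s)+s8^{-s}\|\hat x_s-x^0\|^2\le f^*+s8^{-s}d_0^2+8^{-s}.$$

It follows that

$$f(\hat x_s)-f^*=O(s8^{-s}),\qquad\|\hat x_s-x^0\|^2\le d_0^2+1/s.$$

By lower semicontinuity, every cluster point of this bounded sequence is a solution in $B(x^0,d_0)$. The only such solution is $\bar x$. Thus $x^k\to\bar x$.

For large $k$, let $x^k$ be the output of run $s$. Run $s+1$ is not yet complete, so

$$k\le\sum_{j\le s+1}j^{11}4^j=O(s^{11}4^s).$$

If $s\le\log_2k$, this gives $s8^{-s}=O(k^{-3/2}\ln^{35/2}k)$. If $s>\log_2k$, then $s8^{-s}\le4^{-s}\le k^{-2}$. ∎

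## 4 Lower bounds

We consider deterministic methods that make $k$ adaptive queries $(x,\mu)\mapsto(\tilde c(x,\mu),\nabla\tilde c(x,\mu))$ and then output a point $\hat x$. Their other computations are unrestricted. Take $g=0$, $\mathcal X=\mathbb R^n$ and $x^0=0$, and put $r=k+1$ and $n=2r$.

The following lemma is Nemirovsky's argument for linear equations [19], adapted to this oracle.

**Lemma 4.1.** *Fix such a method, a number $R>0$, and differentiable functions $\vartheta_\mu:\mathbb R^n\to\mathbb R$. There are $A\in\mathbb R^{n\times n}$ and $b=Ax^*$ with*

$$\|A\|\le1,\qquad\|A\|_F^2\le r/2,\qquad\|x^*\|=R,$$

*such that the method, applied to $\tilde c(x,\mu)=\vartheta_\mu(Ax-b)$, gives $\|A\hat x-b\|\ge R/(2r)$.*

*Proof.* We construct orthonormal families $u_1,\dots,u_r$ and $v_1,\dots,v_r$. With $v_0=0$, set

$$A=\frac12\sum_{i=1}^ru_i(v_i-v_{i-1})^\top,\qquad x^*=\frac R{\sqrt r}\sum_{i=1}^rv_i,\qquad b=\frac R{2\sqrt r}u_1.$$

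The norm bounds and the identity $Ax^*=b$ hold for any such families.

Choose $u_1$ arbitrarily. Let $x_j$ be the $j$th query point, and put $x_r=\hat x$. On receiving $x_j$, choose $v_j$ orthogonal to $x_1,\dots,x_j$ and $v_1,\dots,v_{j-1}$. All later $v_i$ will also be orthogonal to $x_j$, so $Ax_j-b$ is already determined.

For $j<r$, put $w_j=\nabla\vartheta_{\mu_j}(Ax_j-b)$. Choose $u_{j+1}$ orthogonal to $w_1,\dots,w_j$ and $u_1,\dots,u_j$. All later $u_i$ will be orthogonal to $w_j$, so the answer $A^\top w_j$ is determined too. Each choice imposes fewer than $n$ linear conditions and is therefore possible.

Finally, $\langle v_r,\hat x\rangle=0$ gives

$$\Big\langle\sum_{i=1}^ru_i,\ A\hat x-b\Big\rangle=-\frac R{2\sqrt r}.$$

The Cauchy–Schwarz inequality completes the proof. ∎

**Theorem 4.1.** *Let $M,\tau,\ell,R>0$. For every deterministic method with $k$ queries and every row of the table, there is a problem in dimension $2k+2$, with a solution in $B(0,R)$, on which $f(\hat x)-f^*$ is at least the stated value.*

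| Smoothing function | Lower bound |
|---|---|
| $(M,0,0)$-regular | $MR/(2k+2)^{3/2}$ |
| $(0,\tau,0)$-regular | $\tau R^2/(4(k+1)^3)$ |
| $(0,0,\ell)$-regular | $\ell R^2/(8(k+1)^2)$ |
| As in Proposition 2.1, with $G=d=1$ and $\ell=0$ | $R/(2k+2)^{3/2}$ |
| As in [5, Definition 2.1], with both constants equal to $1$ | $R/(2k+2)$ |

*Proof.* Apply Lemma 4.1, with the corresponding smoothing, to the following five functions in turn:

$$\frac M{\sqrt{2r}}\|Ax-b\|,\qquad\frac\tau r\|Ax-b\|^2,\qquad\frac\ell2\|Ax-b\|^2,\qquad\|Ax-b\|_\infty,\qquad\|Ax-b\|.$$

In every case $f^*=0$. The first function is covered by Example 2.3. For the second and third take $\tilde c=c$, with $\Psi(x)=\sqrt{2\tau/r}\,Ax$ and $\Psi=0$, respectively. For the fourth, the rows of $A$ have norm at most one, and $\|\cdot\|_\infty\ge\|\cdot\|/\sqrt{2r}$.

For the fifth take $\tilde c=(\|Ax-b\|^2+\mu^2)^{1/2}$. This function is convex in $x$ and $1$-Lipschitz in $\mu$. Its gradient is $\mu^{-1}$-Lipschitz, and the limits of its gradients as $\mu\downarrow0$ are subgradients of $c$. Together with $\tilde c(\cdot,0)=c$, these are the requirements of [5]. ∎

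## 5 Conclusions

For regular smoothing functions, we have determined the dimension-free deterministic gradient complexity of (1.1) up to logarithmic factors. It is given by (1.2). For the nonsmooth convex models of Section 2, the resulting rate is $k^{-3/2}$ up to logarithms, compared with the rate $1/k$ of accelerated smoothing methods. When the smoothing function is regular on $\mathbb R^n$, this rate is compatible with unknown problem constants and convergence of the whole sequence. It remains open whether the same rate can be reached with little memory and one Euclidean proximal step per gradient.

## References

1. H. Attouch, J. Peypouquet: The rate of convergence of Nesterov's accelerated forward-backward method is actually faster than $1/k^2$. SIAM J. Optim. 26 (2016).
2. F. Bach: Self-concordant analysis for logistic regression. Electron. J. Stat. 4 (2010).
3. A. Beck, M. Teboulle: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. 2 (2009).
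4. A. Beck, M. Teboulle: Smoothing and first order methods: a unified framework. SIAM J. Optim. 22 (2012).
5. W. Bian, F. Wu: Accelerated forward-backward method with fast convergence rate for nonsmooth convex optimization beyond differentiability. arXiv:2110.01454 (2021).
6. R. I. Boţ, A. Böhm: Variable smoothing for convex optimization problems using stochastic gradients. J. Sci. Comput. 85 (2020).
7. Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian: Acceleration with a ball optimization oracle. NeurIPS (2020).
8. Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford: Thinking inside the ball: near-optimal minimization of the maximal loss. COLT (2021).
9. X. Chen: Smoothing methods for nonsmooth, nonconvex minimization. Math. Program. 134 (2012).
10. O. Güler: New proximal point algorithms for convex minimization. SIAM J. Optim. 2 (1992).
11. R. Jiang, A. Mokhtari: Accelerated quasi-Newton proximal extragradient: faster rate for smooth convex optimization. arXiv:2306.02212 (2023).
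12. I. Karmarkar, L. O'Carroll, A. Sidford: Solving zero-sum games with fewer matrix-vector products. FOCS (2025).
13. I. Karmarkar, L. O'Carroll, A. Sidford: Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347 (2026).
14. G. Kornowski, O. Shamir: The oracle complexity of simplex-based matrix games. arXiv:2412.06990.
15. A. Laddha, Y. T. Lee, S. Vempala: Strong self-concordance and sampling. STOC (2020).
16. Y. Liu, H. Zhao, Y. Xu, P. Yue, C. Fang: Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218 (2023).
17. A. Mensch, M. Blondel: Differentiable dynamic programming for structured prediction and attention. ICML (2018).
18. R. D. C. Monteiro, B. F. Svaiter: An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optim. 23 (2013).
19. A. S. Nemirovsky: Information-based complexity of linear operator equations. J. Complexity 8 (1992).
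20. Y. Nesterov: A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Soviet Math. Dokl. 27 (1983).
21. Y. Nesterov: Smooth minimization of non-smooth functions. Math. Program. 103 (2005).
22. Q. Tran-Dinh: Adaptive smoothing algorithms for nonsmooth composite convex minimization. Comput. Optim. Appl. 66 (2017).
23. W. Wu, C. Fang: Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095 (2026).
24. Z. Zhang, A. Cutkosky, I. C. Paschalidis: Unconstrained dynamic regret via sparse coding. NeurIPS (2023).
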